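# Almost sure convergence of Oja's process to the eigenvectors of a Q-symmetric matrix: a proof by Gaussian elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monnez (2024) proved that Oja's process converges almost surely to the leading eigenvectors of a $Q$-symmetric matrix when the observed matrices are correlated and the metric $Q$ is itself estimated. We give a short proof that assumes no earlier convergence theorem and uses no exterior algebra. It rests on the fact that one step of Gaussian elimination turns a power iteration with summable perturbations into an iteration of the same kind in one dimension less. The proof does not need square-summable step sizes, and it shows in addition that the eigenvector errors, weighted by the step sizes, are summable.

**Keywords:** deflation; Gaussian elimination; Oja's process; stochastic approximation; streaming PCA

## 1. Introduction

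A metric on $\mathbb R^p$ is a symmetric positive definite matrix. We fix a metric $Q$, put $\langle x,y\rangle=x^TQy$, and write $\|\cdot\|$ for the corresponding vector and operator norms. A matrix $B$ is $Q$-symmetric when it is self-adjoint for this inner product. We then write $\lambda_1\ge\dots\ge\lambda_p$ for its eigenvalues and $V_1,\dots,V_p$ for corresponding $Q$-orthonormal eigenvectors, and we set
$$F_i=\operatorname{span}(V_i,\dots,V_p),\qquad F_{p+1}=\{0\}.$$
An ordered family of $r$ vectors is identified with the $p\times r$ matrix having them as columns.

In streaming principal component analysis (PCA) and related methods, $B$ is seen only through a sequence of random matrices $B_n$. The process of Oja (1982) estimates $V_1,\dots,V_r$ by multiplying $r$ vectors by $I+a_nB_n$ at time $n$ and orthonormalizing the result. In some applications $Q$ is unknown too, and an estimate $Q_n$ is used in the orthonormalization.

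Oja and Karhunen (1985) obtained almost sure (a.s.) convergence for independent bounded matrices. Monnez and Skiredj (2021) allowed two kinds of dependence. Theorem 1 of Monnez (2024) covers both by a condition on weighted averages of the $B_n$, and it allows an estimated metric. Its proof, the only one we know, makes a change of variable, lifts the process to the exterior powers of $\mathbb R^p$, and applies there a one-vector theorem of Monnez and Skiredj. It then returns to individual vectors by expanding determinants and comparing Rayleigh quotients in the metrics $Q_n$ and $Q$. Pham, Rinaldo and Sarkar (2026) also use exterior powers to reduce to one vector, and obtain finite-sample bounds for independent data. For the limiting differential equation, Liu and Liu (2022) determine the limit from minors of the initial matrix.

Our proof stays in $\mathbb R^p$ and needs one estimate, for the dominant direction of a perturbed power iteration (Lemma 1). An algebraic identity removes this direction and makes the next one dominant (Lemma 2). The metrics $Q_n$ enter only at the end, through the smoothness of Gram–Schmidt orthonormalization. Since the estimate controls the vectors themselves, the eigenvalues require no separate analysis.

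Several ingredients come from earlier work, although all are proved here.

- The change of variable in Step 2 is due to Monnez (2024).
- Postponing orthonormalization is standard; see Allen-Zhu and Li (2017) and Huang, Niles-Weed and Ward (2021).
- Replacing orthonormalization by elimination is the idea of the staircase iteration of Bauer (1957). Lemma 2 is a time-dependent form of Wielandt's deflation (see Wilkinson 1965), or of reduction of order for linear recurrences.
- Lemma 1 is the easy, dominant case of the asymptotic theory of Levinson (1948) and Benzaid and Lutz (1987), with a summability statement added; see also Kooman (1994). The usual proof of their full theorem constructs the other solutions by a dichotomy and a fixed point argument. Lemma 2 lets us avoid that construction.

Section 2 states the theorem and the two lemmas. Section 3 treats a particular case. Section 4 contains the proofs.

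## 2. Almost sure convergence theorem

Let $r\le p$, let $(a_n)$ be a sequence of numbers, and let $(B_n)$ be random $p\times p$ matrices. Let $(Q_n)$ be random metrics, with inner products $\langle\cdot,\cdot\rangle_n$ and norms $\|\cdot\|_n$. Starting from $\tilde X_1^i=X_1^i$, the process is given for $1\le i\le r$ by
$$\tilde Y_{n+1}^i=(I+a_nB_n)\tilde X_n^i,$$
$$\tilde X_{n+1}^i=\tilde Y_{n+1}^i-\sum_{j<i}\langle \tilde Y_{n+1}^i,X_{n+1}^j\rangle_{n+1}X_{n+1}^j,\qquad X_{n+1}^i=\frac{\tilde X_{n+1}^i}{\|\tilde X_{n+1}^i\|_{n+1}}.$$
The weighted averages and the eigenvalue estimates are
$$U_1=0,\qquad U_{n+1}=(1-a_n)U_n+a_nB_n,\qquad \Lambda_n^i=\langle U_nX_n^i,X_n^i\rangle_n.$$

For numbers, vectors or matrices defined for all large $n$, we write
$$x_n\rightsquigarrow x\qquad\text{if}\qquad x_n\to x\ \text{ and }\ \sum_n a_n\|x_n-x\|<\infty.$$
This does not depend on the choice of norm. The assumptions are labelled as in Monnez (2024).

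**(H1a)** $B$ is $Q$-symmetric.

**(H1b)** Each of $\lambda_1,\dots,\lambda_r$ has multiplicity one.

**(H2a)** Every matrix $I+a_nB_n$ is invertible.

**(H2b)** $U_n\rightsquigarrow B$ and $\sum_n a_n\|(U_{n+1}-B)B_n\|<\infty$ a.s.

**(H3′)** $a_n>0$, $a_n\to0$ and $\sum_n a_n=\infty$.

**(H4)** $Q_n\rightsquigarrow Q$ a.s.

**(H5)** $X_1=(X_1^1,\dots,X_1^r)$ has a Lebesgue density and is independent of $(B_n)$.

**Theorem 1.** *Assume H1a,b, H2a,b, H3′, H4 and H5. Almost surely, there are signs $\sigma_1,\dots,\sigma_r\in\{-1,1\}$ such that, for $1\le i\le r$,*
$$X_n^i\rightsquigarrow\sigma_iV_i,\qquad \langle BX_n^i,X_n^i\rangle_n\rightsquigarrow\lambda_i,\qquad \Lambda_n^i\rightsquigarrow\lambda_i.$$

This contains all four conclusions of Theorem 1 of Monnez (2024), and adds $\sum a_n\|X_n^i-\sigma_iV_i\|<\infty$. Assumption H3a of that paper requires $\sum a_n^2<\infty$ and implies H3′.

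In that paper H5 is worded for the vectors $X_1^i$. It has to be understood jointly, as above. Indeed, take $B_n=B=\operatorname{diag}(3,2,1)$, $Q_n=Q=I$, $a_n=1/n$, $X_1^1$ standard Gaussian and $X_1^2=X_1^1+V_3$. Each initial vector has a density, but the plane spanned by $X_n^1$ and $X_n^2$ always contains $V_3$, so the conclusion fails.

The proof uses the following deterministic notion.

**Definition.** A sequence $(L_n)$ of linear maps is a *perturbed iteration on $F_i$* if, for all large $n$, $L_n$ maps $\mathbb R^p$ onto $F_i$ and
$$L_{n+1}=(I+a_nB+R_n)L_n,\tag{1}$$
where the $R_n$ are endomorphisms of $F_i$ with $\sum_n\|R_n\|<\infty$.

In both lemmas we assume H1a,b and H3′, and $(L_n)$ is a perturbed iteration on $F_i$ with $i\le r$.

**Lemma 1.** *Every $x$ outside a certain hyperplane of $\mathbb R^p$ has the following property:*

**(D)** *For large $n$, the numbers $c_n=\langle L_nx,V_i\rangle$ are nonzero and of constant sign, and $u_n=L_nx/c_n\rightsquigarrow V_i$.*

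**Lemma 2.** *If $x$ has property (D), then the maps*
$$L_n'z=L_nz-\langle L_nz,V_i\rangle u_n$$
*form a perturbed iteration on $F_{i+1}$.*

## 3. A particular case

The same proof applies, without any change of variable, when the $B_n$ themselves are close to $B$.

**Corollary 1.** *In Theorem 1, replace H2b by $\sum_n a_n\|B_n-B\|<\infty$ a.s. Then, almost surely, for $1\le i\le r$ and suitable signs $\sigma_i$,*
$$X_n^i\rightsquigarrow\sigma_iV_i,\qquad \langle BX_n^i,X_n^i\rangle_n\rightsquigarrow\lambda_i,\qquad \sum_n a_n\bigl|\langle B_nX_n^i,X_n^i\rangle_n-\lambda_i\bigr|<\infty.$$

For $r=1$ and $Q_n=Q$, this gives the theorem of Monnez and Skiredj (2021) that Monnez (2024) quotes as a lemma. We refer to Sections 3–5 of Monnez (2024) for sufficient conditions for H2b and for the applications to streaming PCA and generalized canonical correlation analysis.

## 4. Proofs

### 4.1 Two elementary properties

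**(P1)** If $x_n\rightsquigarrow x$ and $f$ is continuously differentiable near $x$, then $f(x_n)\rightsquigarrow f(x)$.

Indeed, $\|f(x_n)-f(x)\|=O(\|x_n-x\|)$. Here $x_n$ may be a finite list of vectors and matrices.

For a metric $M$ and a $p\times r$ matrix $A$ of rank $r$, let $G(M,A)$ be the Gram–Schmidt orthonormalization of the columns of $A$ in the metric $M$.

**(P2)** The map $G$ is smooth. If $T$ is an invertible upper triangular $r\times r$ matrix, then
$$G(M,AT)=G(M,A)\operatorname{diag}(\operatorname{sign}T_{11},\dots,\operatorname{sign}T_{rr}).$$

Indeed, column $i$ of $G(M,A)$ is obtained by normalizing the component of column $i$ of $A$ that is $M$-orthogonal to the preceding columns. This component is nonzero and depends smoothly on $(M,A)$. Replacing $A$ by $AT$ multiplies it by $T_{ii}$.

### 4.2 Proof of Theorem 1

**Outline of the proof.** Step 1 expresses $X_n=(X_n^1,\dots,X_n^r)$ through a product of matrices. Step 2 turns this product into a perturbed iteration. Step 3 applies the lemmas to the initial vectors one at a time. Step 4 orthonormalizes the result.

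**Step 1.** Let $\Phi_1=I$ and $\Phi_{n+1}=(I+a_nB_n)\Phi_n$. By H2a and H5, almost surely $\Phi_nX_1$ has rank $r$ for all $n$. Passing from $\tilde Y_n$ to $\tilde X_n$ subtracts from each column a combination of the preceding ones. By induction, both matrices are therefore of the form $\Phi_nX_1T$, with $T$ upper triangular with unit diagonal. So the process is well defined and, by P2,
$$X_n=G(Q_n,\Phi_nX_1)\qquad(n\ge2).\tag{2}$$

**Step 2.** Fix a realization of $(B_n)$ satisfying H2a,b, and put $W_n=U_n-B$. From $W_{n+1}=(1-a_n)W_n+a_n(B_n-B)$ we get
$$\begin{aligned}(I-W_{n+1})(I+a_nB_n)&=I-W_n+a_nB+a_nW_n-a_nW_{n+1}B_n\\&=(I+a_nB)(I-W_n)+a_n\bigl((I+B)W_n-W_{n+1}B_n\bigr).\end{aligned}$$
Since $W_n\to0$, the matrices
$$L_n^1=(I-W_n)\Phi_n$$
are invertible for large $n$, and they satisfy (1) with
$$R_n=a_n\bigl((I+B)W_n-W_{n+1}B_n\bigr)(I-W_n)^{-1}.$$
By H2b, $\sum\|R_n\|<\infty$. Thus $(L_n^1)$ is a perturbed iteration on $F_1=\mathbb R^p$.

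**Step 3.** Given $x_1,\dots,x_r\in\mathbb R^p$, define successively for $i=1,\dots,r$
$$c_n^i=\langle L_n^ix_i,V_i\rangle,\qquad u_n^i=\frac{L_n^ix_i}{c_n^i},\qquad L_n^{i+1}z=L_n^iz-\langle L_n^iz,V_i\rangle u_n^i,\tag{3}$$
with $u_n^i=0$ if $c_n^i=0$. Let $(\mathrm D_i)$ be the condition that $c_n^i$ has a constant sign $\sigma_i\in\{-1,1\}$ for large $n$ and that $u_n^i\rightsquigarrow V_i$. This is a Borel condition on $((B_n),x_1,\dots,x_i)$, and it does not involve $(Q_n)$.

The sequence $(L_n^i)$ does not depend on $x_i,\dots,x_r$. If $(\mathrm D_1),\dots,(\mathrm D_{i-1})$ hold, it is a perturbed iteration on $F_i$, by Step 2 and Lemma 2. Lemma 1 then gives $(\mathrm D_i)$ for all $x_i$ outside a hyperplane. By Fubini's theorem, the set of $(x_1,\dots,x_r)$ for which $(\mathrm D_i)$ is the first condition to fail is Lebesgue null.

This is true for almost every realization of $(B_n)$. By H5, all the conditions $(\mathrm D_i)$ therefore hold a.s. for the choice $x_i=X_1^i$, which we now make.

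**Step 4.** By (3),
$$L_n^1x_i=c_n^iu_n^i+\sum_{j<i}\langle L_n^jx_i,V_j\rangle u_n^j.$$
Hence $\Phi_nX_1=K_nT_n$ for large $n$, where $T_n$ is upper triangular with diagonal $c_n^1,\dots,c_n^r$ and, by P1,
$$K_n=(I-W_n)^{-1}(u_n^1,\dots,u_n^r)\rightsquigarrow V=(V_1,\dots,V_r).$$
Since $Q_n\rightsquigarrow Q$ and $G(Q,V)=V$, it follows from (2), P2 and P1 that
$$X_n=G(Q_n,K_n)\operatorname{diag}(\sigma_1,\dots,\sigma_r)\rightsquigarrow(\sigma_1V_1,\dots,\sigma_rV_r).$$
Finally, apply P1 to the polynomial $(A,M,x)\mapsto x^TMAx$ along $(B,Q_n,X_n^i)$ and along $(U_n,Q_n,X_n^i)$. This gives $\langle BX_n^i,X_n^i\rangle_n\rightsquigarrow\lambda_i$ and $\Lambda_n^i\rightsquigarrow\lambda_i$. ∎

### 4.3 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Choose $N$ so that $\sum_{n\ge N}\|R_n\|\le\frac18$ and so that, for $n\ge N$, $L_n$ maps onto $F_i$, (1) holds and $a_n\|B\|\le\frac12$. Then $\frac12\le1+a_n\lambda_j\le\frac32$ for all $j$ and all $n\ge N$.

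Let $\delta=(\lambda_i-\lambda_{i+1})/2>0$, or $\delta=1$ if $i=p$. The map
$$C_n=\frac{I+a_nB}{1+a_n\lambda_i}$$
fixes $V_i$ and multiplies each $V_j$, $j>i$, by a number in $(0,1-\delta a_n]$. In particular it has norm $1$ on $F_i$.

For $x\in\mathbb R^p$ and $n\ge N$, put $y_n=L_nx\big/\prod_{k=N}^{n-1}(1+a_k\lambda_i)$. By (1),
$$y_{n+1}=C_ny_n+\varepsilon_n,\qquad\|\varepsilon_n\|\le2\|R_n\|\,\|y_n\|.$$
Thus $\|y_n\|\le\|y_N\|\prod_{k\ge N}(1+2\|R_k\|)\le2\|y_N\|$, and so
$$\sum_{n\ge N}\|\varepsilon_n\|\le\tfrac12\|y_N\|.\tag{4}$$
Write $y_n=s_nV_i+w_n$ with $w_n\in F_{i+1}$. Then
$$|s_{n+1}-s_n|\le\|\varepsilon_n\|,\qquad\|w_{n+1}\|\le(1-\delta a_n)\|w_n\|+\|\varepsilon_n\|.\tag{5}$$

By (4) and the first inequality in (5), $s_n$ has a limit $\ell(x)$, which is linear in $x$. There is an $x$ with $L_Nx=V_i$, and for it the same inequalities give $|\ell(x)-1|\le\frac12$. Hence $\ker\ell$ is a hyperplane.

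By the second inequality in (5), the nonnegative sequence $\|w_n\|+\sum_{k\ge n}\|\varepsilon_k\|$ decreases by at least $\delta a_n\|w_n\|$ at step $n$. (This is the deterministic form of the device of Robbins and Siegmund (1971).) Therefore $\|w_n\|$ converges and $\sum a_n\|w_n\|<\infty$. As $\sum a_n=\infty$, the limit is zero, so $w_n\rightsquigarrow0$.

Now let $x\notin\ker\ell$. Since $c_n$ is a positive multiple of $s_n$, it has the sign of $\ell(x)$ for large $n$. Moreover $u_n=V_i+w_n/s_n\rightsquigarrow V_i$. ∎

**Proof of Lemma 2.** Let $n$ be large. Since $u_n\in F_i$ and $\langle u_n,V_i\rangle=1$, the map $P_ny=y-\langle y,V_i\rangle u_n$ is the projection of $F_i$ onto $F_{i+1}$ along the line spanned by $L_nx$. So $L_n'=P_nL_n$ maps $\mathbb R^p$ onto $F_{i+1}$.

The map $A_n=I+a_nB+R_n$ sends $L_nx$ to $L_{n+1}x$, hence sends $\ker P_n$ into $\ker P_{n+1}$. Thus $P_{n+1}A_n=P_{n+1}A_nP_n$, and
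$$L_{n+1}'=P_{n+1}A_nL_n=P_{n+1}A_nL_n'=(I+a_nB+P_{n+1}R_n)L_n'.$$
The last equality holds because $I+a_nB$ preserves $F_{i+1}$, on which $P_{n+1}$ is the identity. The $P_n$ are bounded because $u_n$ converges. So the restrictions of $P_{n+1}R_n$ to $F_{i+1}$ are endomorphisms of $F_{i+1}$ with summable norms. ∎

### 4.4 Proof of Corollary 1

Here $(\Phi_n)$ is itself a perturbed iteration on $F_1$, with $R_n=a_n(B_n-B)$. Steps 1, 3 and 4, with $W_n$ replaced by $0$, give the first two conclusions. The third follows because $(X_n^i)$ and $(Q_n)$ are bounded, so that $\langle(B_n-B)X_n^i,X_n^i\rangle_n=O(\|B_n-B\|)$. ∎
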